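# Representing Additive Gaussian Processes on Latin Hypercubes by One-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Chen and Ding (2023) express the likelihood and posterior of an additive Matérn Gaussian process through banded matrices and the permutations that sort each coordinate. The permutations are the only obstacle to linear-time computation. We ask how much the log-determinant, its gradient and the posterior variance depend on them, and show that on a random Latin hypercube they hardly do. Each is given by $D$ one-dimensional models whose noise variances solve a back-fitting equation in $D$ scalars. For $n$ points and any half-integer smoothness $\nu$, the absolute error in the unnormalized log-determinant and its gradient is $O(n^{-2\nu/(2\nu+1)})$ at fixed noise, and it remains $O(1)$ down to zero noise. At fixed noise, no formula for the log-determinant that ignores the permutations has a better rate. The posterior variance has relative error $O(n^{-1/2})$ at every noise level. For noise-free exponential kernels we obtain closed forms, which show that one-factor-at-a-time designs predict strictly better than random Latin hypercubes.

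## 1. Introduction

Additive Gaussian processes (GPs) are a standard prior for regression with many inputs. For half-integer Matérn components, the kernel packet (KP) factorization of Chen et al. (2022) writes each one-dimensional covariance matrix as a ratio of banded matrices. Zou et al. (2023) found a similar factorization for its derivative. They used the two to express the posterior and the likelihood through banded matrices, which depend only on the marginals of the design, and sorting permutations. Because of the permutations, they estimate determinants and traces by Monte Carlo, and the posterior variance needs a linear solve per test point or a table of size $O(n^2)$. Later work accelerates the underlying products and solves (Zou and Ding 2024, Langrené et al. 2025, Wagner et al. 2025).

In this study we ask how much these quantities depend on the permutations at all. Latin hypercubes isolate the question, since they all have the same marginals. Two of them can have log-determinants that differ by order $n$. We prove that a random one has a log-determinant within $O(\mathrm{df}/n)$ of an explicit one-dimensional formula, where $\mathrm{df}\le n$ is the number of effective degrees of freedom. We prove corresponding formulas for the gradient and the posterior variance. The formulas need no stochastic trace estimation and no $D$-dimensional solve.

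The leading term has familiar relatives. At fixed noise, additive components can be estimated to first order as if the others were known (Horowitz et al. 2006). Our equation for the noise variances is the subordination equation of free probability (Belinschi and Bercovici 2007). It also arises in expectation-consistent inference (Opper and Winther 2005, Çakmak et al. 2016). Random permutation matrices are asymptotically free (Nica 1993, Bordenave and Collins 2019), but freeness identifies a log-determinant only up to $o(n)$; see Ben Arous et al. (2021) for rotation-invariant sums. Order-one fluctuations are known for the related count of spanning trees in random regular graphs (Greenhill et al. 2022).

The closest method is the polynomial method of Chen et al. (2024), which we use. It gives $O(1)$ errors for expected traces of smooth functions of a fixed polynomial in uniform permutation matrices. Here the bandwidth grows with the noise, boundary effects must be kept, and the error to be proved tends to zero. We first prove the sharp bound by a moment calculation when the sample size is at most a fixed power of the bandwidth. We then use the polynomial method to extend that bound to all larger sample sizes.

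## 2. Backgrounds

### 2.1. Additive Gaussian Processes

Fix $D\ge2$ and a half-integer $\nu>0$, and put $m=\nu+\frac12$. Let $k_d$ be the Matérn correlation with spectral density proportional to $(\omega_d^2+\xi^2)^{-m}$. We observe $\mathbf Y=(y_i)_{i\le n}$, where
$$y_i=\mu+\sum_{d=1}^D\mathcal G_d(x_{i,d})+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2).$$
The $\mathcal G_d$ are centred GPs with kernels $k_d$, all terms are independent, and $\mu$ has a flat prior.

Let $\Pi$ be the orthogonal projection onto $V=\mathbf 1^\perp$. Operators on $V$ are identified with matrices that annihilate $\mathbf 1$. Their inverses, determinants and traces are taken on $V$. With $\mathsf K_d=[k_d(x_{i,d}-x_{j,d})]_{i,j}$, define on $V$
$$K_d=\Pi\mathsf K_d\Pi,\qquad \dot K_d=\partial_{\omega_d}K_d,\qquad M=\sigma^2I+\sum_dK_d .$$
Up to a constant, the restricted log-likelihood is $-\frac12(\mathbf Y^TM^{-1}\mathbf Y+\log\det M)$. We study $\log\det M$, its derivative $\operatorname{Tr}[M^{-1}\dot K_d]$, and the posterior variance $s_n(\boldsymbol x)$ of $\mu+\sum_d\mathcal G_d(x_d)$.

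The zero-mean model of Zou et al. (2023) differs by exact rank-one corrections. For $\mathsf C=\sigma^2I_n+\sum_d\mathsf K_d$ and $\boldsymbol a=\mathsf C^{-1}\mathbf 1$,
$$\det\mathsf C=\frac{n\det M}{\mathbf 1^T\boldsymbol a},\qquad \mathsf C^{-1}=M^{-1}+\frac{\boldsymbol a\boldsymbol a^T}{\mathbf 1^T\boldsymbol a}.\tag{1}$$
One linear solve therefore converts our formulas to that model.

### 2.2. Latin Hypercubes

Let $t_j=(j-\frac12)/n$. A *random Latin hypercube* has $x_{i,d}=t_{\pi_d(i)}$ for independent uniform permutations $\pi_1,\dots,\pi_D$. We write $\|\cdot\|_{L^2}$ for the root mean square over the permutations.

The $\omega_d$ range over a compact subset of $(0,\infty)$, and $0\le\sigma\le\bar\sigma$. Constants $c,C>0$, those implicit in $O(\cdot)$ and $\asymp$, and the threshold for "large $n$" depend only on these ranges, $D$ and $\nu$. Put
$$w_*=\sigma^2+n^{-2\nu},\qquad \ell=\big\lceil(1+\sigma^2n^{2\nu})^{1/(2\nu+1)}\big\rceil,\qquad \delta=1/\ell .$$
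Thus $\ell$ is the smoothing bandwidth in grid points, and $n\delta$ is the order of the effective degrees of freedom. We have $\delta=1$ when $\sigma=0$, and $\delta\asymp n^{-2\nu/(2\nu+1)}$ when $\sigma\asymp1$. In all cases $n\delta\ge cn^{1/(2m)}$.

## 3. One-Dimensional Representation

Back-fitting treats the other components as known. We treat them as additional white noise. Define
$$\rho_d(w)=\frac{n-1}{\operatorname{Tr}(K_d+w)^{-1}}-w,\qquad w\ge0 .$$
This is an averaged leave-one-out variance of component $d$ under noise variance $w$. It does not depend on the permutations.

**Lemma 1.** *The system*
$$w_d=\sigma^2+\sum_{e\ne d}\rho_e(w_e),\qquad d=1,\dots,D,\tag{2}$$
*has a unique nonnegative solution. Iterating (2) from zero gives relative error at most $(1-c)^k$ after $k$ steps. With $v=\sigma^2+\sum_e\rho_e(w_e)$, we have $w_d\asymp v\asymp w_*$.*

Let $s^{(d)}(t)$ be the posterior variance of $\mu+\mathcal G_d(t)$ when $\mu+\mathcal G_d$ alone is observed at $t_1,\dots,t_n$ with noise variance $w_d$. Define
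$$\mathcal L_n=\sum_d\log\det(K_d+w_d)-(D-1)(n-1)\log v,$$
$$\hat s_n(\boldsymbol x)=\sum_ds^{(d)}(x_d)-(D-1)\frac vn .$$
Each formula adds $D$ one-dimensional models and subtracts $D-1$ copies of a pure-noise model of variance $v$.

**Theorem 1.** *On a random Latin hypercube, for large $n$, every $\sigma\in[0,\bar\sigma]$, every $d$ and every fixed $\boldsymbol x\in[0,1]^D$,*
$$\|\log\det M-\mathcal L_n\|_{L^2}\le C\delta,\tag{3}$$
$$\big\|\operatorname{Tr}[M^{-1}\dot K_d]-\operatorname{Tr}[(K_d+w_d)^{-1}\dot K_d]\big\|_{L^2}\le C\delta,\tag{4}$$
$$\big\|s_n(\boldsymbol x)/\hat s_n(\boldsymbol x)-1\big\|_{L^2}\le Cn^{-1/2}.\tag{5}$$

The next theorem identifies how the permutations first enter. Put $T_d=I-v(K_d+w_d)^{-1}$ on $V$.

**Theorem 2.** *Under the same conditions,*
$$\Big\|\log\det M-\mathcal L_n+\sum_{d<e}\operatorname{Tr}[T_dT_e]\Big\|_{L^2}\le C\delta^{3/2}.\tag{6}$$
*Moreover, there is a constant $C_0$ such that $\operatorname{Var}(\log\det M)\ge c\delta^2$ whenever $\sigma^2\ge C_0n^{-2\nu}$.*

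In that range, no function of the marginals improves on the order in (3). All proofs are in the Appendix.

## 4. Fast Computation

In sorted order, $\mathsf K_d=A_d^{-1}\Phi_d$ and $\partial_{\omega_d}\mathsf K_d=B_d^{-1}\Psi_d$ with banded factors (Chen et al. 2022, Zou et al. 2023). Hence
$$B_d(\mathsf K_d+wI+t\,\partial_{\omega_d}\mathsf K_d)A_d^T=B_d(\Phi_d+wA_d)^T+t\,\Psi_dA_d^T$$
is banded. Banded elimination, differentiated in $w$ and $t$ and combined with (1), evaluates $\rho_d$ and the one-dimensional determinants and traces in $O(n)$ arithmetic operations.

Only $O(1)$ consecutive KPs are nonzero at a test point. So $s^{(d)}$ needs only one banded solve and a fixed band of $(\Phi_dA_d^T+w_dA_dA_d^T)^{-1}$, both of which cost $O(n)$.

> **Algorithm 1 (Back-fitting the noise variances).**
> 1. Set $w_1=\dots=w_D=0$.
> 2. Apply the update (2) $O(\log n)$ times.
> 3. Return $\mathcal L_n$, the one-dimensional traces in (4), and the data needed for $\hat s_n$.

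By Lemma 1, step 2 attains any inverse-polynomial accuracy. The table summarizes the result.

| Term | Operations | Root mean square error |
|---|---|---|
| $\log\det M$ | $O(n\log n)$ | $O(\delta)$, absolute |
| $\operatorname{Tr}[M^{-1}\dot K_d]$ | $O(n\log n)$ | $O(\delta)$, absolute |
| $s_n(\boldsymbol x)$ | $O(1)$ per point after training | $O(n^{-1/2})$, relative |

## 5. Application to Experimental Design

Latin hypercubes are very efficient for integrating additive functions (Stein 1987). Theorem 1 determines how well they predict such functions.

**Corollary 1.** *Let $\sigma=0$ and $k_d(t)=e^{-\omega|t|}$ for all $d$. On a random Latin hypercube,*
$$\log\det\sum_d\mathsf K_d=(n-1)\log\frac{2\omega}n+n\log\frac{(D+1)^{D+1}}{4D^{D-1}}-(D-1)\log n+O_{L^2}(1),$$
$$n\int_{[0,1]^D}s_n(\boldsymbol x)\,d\boldsymbol x\ \longrightarrow\ \frac{(3D^2-1)\,\omega}{6}\quad\text{in }L^2 .$$
*For the design consisting of the origin and $\lfloor(n-1)/D\rfloor$ equally spaced points on each axis, the last quantity is at most $D^2\omega/3+o(1)$.*

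The random Latin hypercube therefore loses a factor of at least $\frac32-\frac1{2D^2}$ against changing one factor at a time. For $D=2$ the determinant constant is $27/8$, the spanning-tree constant of 4-regular graphs (McKay 1983).

Some condition on the permutations is necessary. If they are all equal, the log-determinant is $(n-1)\log(2\omega/n)+n\log D+O(1)$, which is smaller by order $n$.

## 6. Conclusion

On a random Latin hypercube, the log-determinant, its gradient and the posterior variance of an additive Matérn GP reduce to one-dimensional computations at every noise level. The posterior mean and the quadratic term of the likelihood still require a linear solve.

We have not tracked the dependence of the constants on $D$, and we have not proved the lower bound of Theorem 2 for $\sigma^2<C_0n^{-2\nu}$. For irregular marginals we expect that each $w_d$ must be replaced by a diagonal matrix.

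## References

- Belinschi, S. T., H. Bercovici. 2007. A new approach to subordination results in free probability. *J. Anal. Math.* 101.
- Ben Arous, G., P. Bourgade, B. McKenna. 2021. Exponential growth of random determinants beyond invariance. arXiv:2105.05000.
- Bilu, Y., N. Linial. 2006. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.
- Bordenave, C., B. Collins. 2019. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190.
- Çakmak, B., M. Opper, B. H. Fleury, O. Winther. 2016. Self-averaging expectation propagation. arXiv:1608.06602.
- Chen, C.-F., J. Garza-Vargas, J. A. Tropp, R. van Handel. 2024. A new approach to strong convergence. arXiv:2405.16026.
- Chen, H., L. Ding, R. Tuo. 2022. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116.
- Greenhill, C., M. Isaev, G. Liang. 2022. Spanning trees in random regular uniform hypergraphs. *Combin. Probab. Comput.* 31.
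- Haagerup, U. 1979. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Horowitz, J., J. Klemelä, E. Mammen. 2006. Optimal estimation in additive regression models. *Bernoulli* 12.
- Langrené, N., X. Warin, P. Gruet. 2025. Fast Gaussian process inference by exact Matérn kernel decomposition. arXiv:2508.01864.
- McKay, B. D. 1983. Spanning trees in regular graphs. *European J. Combin.* 4.
- Nica, A. 1993. Asymptotically free families of random unitaries in symmetric groups. *Pacific J. Math.* 157.
- Opper, M., O. Winther. 2005. Expectation consistent approximate inference. *J. Mach. Learn. Res.* 6.
- Stein, M. 1987. Large sample properties of simulations using Latin hypercube sampling. *Technometrics* 29.
- Wagner, T., T. Xu, F. Nestler, Y. Xi, M. Stoll. 2025. Preconditioned additive Gaussian processes with Fourier acceleration. arXiv:2504.00480.
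- Watanabe, Y., K. Fukumizu. 2009. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS* 22.
- Zou, L., H. Chen, L. Ding. 2023. Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324.
- Zou, L., L. Ding. 2024. Kernel multigrid: Accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

# Appendix

## A. Proof of Lemma 1

We first show that the eigenvalues of $K_d$, in decreasing order, satisfy
$$\lambda_j\asymp nj^{-2m},\qquad 1\le j<n.\tag{7}$$
By Poisson summation, the sorted matrix $\mathsf K_d$ is Toeplitz with symbol $n\sum_l\hat k_d(n(\theta+2\pi l))\ge cn^{1-2m}$. So we may fix $\eta\asymp n^{1-2m}$ with $K_d\succeq2\eta$ for all $d$.

Since $k_d$ is an exponential polynomial on each half-line, replacing it by $\sum_lk_d(\cdot+l)$ changes $\mathsf K_d$ by rank at most $2m$. The new matrix is circulant, with eigenvalues $n\sum_l\hat k_d(2\pi(j+ln))\asymp n(1+|j|)^{-2m}$ for $|j|\le n/2$. Interlacing and the bounds $2\eta\le\lambda_j\le n$ give (7).

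The quantity $w+\rho_d(w)$ is the harmonic mean of the $\lambda_j+w$. Hence $\rho_d$ is concave, nondecreasing, bounded and at least $2\eta$. Also $\rho_d(w)=wf/(1-f)$, where by (7)
$$f=\frac1{n-1}\sum_j\frac{\lambda_j}{\lambda_j+w}\le C\big(n^{1-2m}/w\big)^{1/(2m)} .$$
With monotonicity, this gives $\rho_d(w)\le(w+Cn^{1-2m})/(2D)$ for all $w$. Every solution of (2) therefore has $w_d\asymp v\asymp w_*$.

Let $\mathcal F$ be the right side of (2). Its iterates from zero increase to a solution. For any solution $\boldsymbol w$ we have $\mathcal F(0)\ge c\boldsymbol w$, so concavity gives $\mathcal F((1-t)\boldsymbol w)\ge(1-(1-c)t)\boldsymbol w$ for $0\le t\le1$. Thus
$$(1-(1-c)^k)\boldsymbol w\le\mathcal F^k(0)\le\boldsymbol w,$$
which proves both uniqueness and the rate. ∎

## B. Proof of Theorems 1 and 2

### B.1. Exact Error Formulas

Equation (2) gives $w_d+\rho_d(w_d)=v$. Hence
$$\operatorname{Tr}T_d=0,\qquad \sum_dw_d=\sigma^2+(D-1)v.\tag{8}$$
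Let $S=[I;\dots;I]:V\to V^D$, and set
$$\tilde K=\operatorname{diag}(K_d+w_d),\qquad H_0=I-\frac{SS^T}{D-1},\qquad H=H_0-\operatorname{diag}(T_d).$$
Then $H=v\tilde K^{-1}-SS^T/(D-1)$, and $S^T\tilde KS-(D-1)v=M$ by (8). The determinant lemma and Woodbury's identity yield
$$\log\det M-\mathcal L_n=\operatorname{Tr}\log|H|-\operatorname{Tr}\log|H_0|,\tag{9}$$
$$vH^{-1}=\tilde K-\tilde KSM^{-1}S^T\tilde K.\tag{10}$$
Identity (9) is of Ihara–Bass type; compare Watanabe and Fukumizu (2009). The $(d,d)$ block of (10) gives
$$\operatorname{Tr}[M^{-1}\dot K_d]-\operatorname{Tr}[(K_d+w_d)^{-1}\dot K_d]=-\operatorname{Tr}[(H^{-1})_{dd}\dot T_d],\tag{11}$$
where $\dot T_d=v(K_d+w_d)^{-1}\dot K_d(K_d+w_d)^{-1}$ is the derivative of $T_d$ at fixed $v$ and $w_d$.

For the variance, let $\xi_d=\mathcal G_d(x_d)-n^{-1}\sum_i\mathcal G_d(x_{i,d})$, $\mathbf k_d=\operatorname{Cov}(\Pi\mathbf Y,\xi_d)$ and $u_d=(K_d+w_d)^{-1}\mathbf k_d$. Subtracting the sample mean from the target and conditioning on $\Pi\mathbf Y$ gives
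$$s_n(\boldsymbol x)=\frac{\sigma^2}n+\sum_d\operatorname{Var}\xi_d-\Big(\sum_d\mathbf k_d\Big)^TM^{-1}\Big(\sum_d\mathbf k_d\Big).$$
Likewise $s^{(d)}(x_d)=w_d/n+\operatorname{Var}\xi_d-\mathbf k_d^Tu_d$. With $u=(u_d)_d$, equations (8) and (10) give
$$s_n(\boldsymbol x)-\hat s_n(\boldsymbol x)=v\,u^TH^{-1}u.\tag{12}$$

### B.2. Three Ingredients

We embed the matrices above in a family in which $\ell$ is fixed and the size $N\ge2\ell$ varies.

A *local matrix* $R$ is specified by an even sequence $\zeta$ on $\mathbb Z$ and a symmetric array $E$ on $\mathbb Z^2$ with
$$|\zeta(a)|\le C\delta e^{-c\delta|a|},\qquad|E_{ab}|\le C\delta e^{-c\delta(|a|+|b|)} .$$
Its realization on $\mathbb Z/N$ and its centred version are
$$R_{ij}=\sum_{a\equiv i-j}\zeta(a)+\sum_{a\equiv i,\ b\equiv j}E_{ab},\qquad R^\circ=\Pi R\Pi-t_R\Pi,\qquad t_R=\frac{\operatorname{Tr}\Pi R\Pi}{N-1}.$$
Summing the geometric series gives $t_R=\zeta(0)+O(1/N)=O(\delta)$.

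A *local vector* is specified by an integer $p\ge0$ and sequences with $|\alpha(a)|,|\beta(a)|\le C\delta e^{-c\delta|a|}$. Its realization is
$$\Pi\Big[\sum_{a\equiv i}\alpha(a)+\sum_{a\equiv i-p_N}\beta(a)\Big]_i,\qquad p_N=\min(p,\lfloor N/2\rfloor).$$

**Lemma 2.** *Let $x_d\le\frac12$, and sort the points by coordinate $d$. Then $T_d=R_d^\circ$ and $\dot T_d=\Pi R_d'\Pi$ for local matrices $R_d,R_d'$ realized at $N=n$, and $u_d$ is the realization of a local vector. Moreover $s^{(d)}(x_d)\ge cw_*\delta$.*

**Lemma 3.** *Always $\|H^{-1}\|\le Cn^{2m}$. For every $A$ there is $C_A$ with $\mathbb P(\|H^{-1}\|>C_A)\le C_An^{-A}$.*

For the third ingredient, take any local matrices $R_1,\dots,R_D,R'$ and any $D$ local vectors. Let $P_d$ be independent uniform $N\times N$ permutation matrices. Put $T_d=P_dR_d^\circ P_d^T$ and $Z=P_1R'^\circ P_1^T$. Let $u_d$ be $P_d$ times the $d$-th local vector, and define $H$ as before.

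**Proposition 1.** *Suppose $\gamma_d=\sum_{a\ne0}\zeta_d(a)^2$ satisfy*
$$\sum_d\frac{\gamma_d}{1+\gamma_d}\le1-c.\tag{13}$$
*Let $\epsilon_0>0$ be any sufficiently small constant, and fix a smooth $\phi$ with $\phi(x)=\log|x|$ for $|x|\ge\epsilon_0$. Uniformly in $\ell$ and $N\ge2\ell$:*

*(i) $\big\|\operatorname{Tr}\phi(H)-\operatorname{Tr}\phi(H_0)+\sum_{d<e}\operatorname{Tr}[T_dT_e]\big\|_{L^2}\le C\delta^{3/2}$;*

*(ii) $\|\operatorname{Tr}[\phi'(H)_{11}Z]\|_{L^2}\le C\delta$ and $\|\operatorname{Tr}\phi'(H)_{11}\|_{L^2}\le C$;*

*(iii) $\|u^T\phi'(H)u\|_{L^2}\le C\delta N^{-1/2}$.*

### B.3. Deduction of the Theorems

The law of the design is invariant under reflecting a coordinate, so we may assume that all $x_d\le\frac12$.

We first verify (13). With $\theta_d=(w_d+2\eta)/v$, the spectrum of $T_d$ lies in $[1-1/\theta_d,1]$. Since $\operatorname{Tr}T_d=0$, this gives $\operatorname{Tr}T_d^2\le(n-1)(1/\theta_d-1)$. Also $\operatorname{Tr}T_d^2=n\gamma_d+O(1)$ by (21) below. By (8), the sum in (13) is therefore at most
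$$\sum_d(1-\theta_d)+O(1/n)=1-\frac{\sigma^2+2D\eta}{v}+O(1/n)\le1-c .$$

Take $A=4m+5$ and $\epsilon_0<1/C_A$. By Lemma 3, replacing $\log|H|$ and $H^{-1}$ by $\phi(H)$ and $\phi'(H)$ changes (9), (11) and $u^TH^{-1}u$ by $O(n^{-3/2})$ in $L^2$. The bounds now follow from Proposition 1:

- Part (i) gives (6). Lemma 4(b) below gives $\|\operatorname{Tr}[T_dT_e]\|_{L^2}\le C\delta$, and hence (3).
- Part (ii) gives (4), because $\dot T_1=Z+t_{R'}\Pi$ with $t_{R'}=O(\delta)$. The other coordinates follow by relabelling.
- Part (iii) gives (5), because $\hat s_n\ge cv\delta$ by Lemma 2 and $n\delta\to\infty$.

It remains to prove the lower bound. Symmetric matrices with zero row sums split into three inequivalent, absolutely irreducible representations of the symmetric group. These are the multiples of $\Pi$, the matrices $\Pi\operatorname{diag}(z)\Pi$ with $z\in V$, and the matrices with zero diagonal. The last has dimension $n(n-3)/2$.

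The first component of $T_d$ vanishes. The second has squared norm $\frac n{n-2}\sum_i(T_d)_{ii}^2=O(\delta)$, by Lemma 2. By (7), $K_d$ has at least $cn\delta$ eigenvalues above $2v$, so $\operatorname{Tr}T_d^2\ge cn\delta$. Schur orthogonality now gives $\operatorname{Var}\operatorname{Tr}[T_dT_e]\ge c(n\delta)^2/n^2$.

These variables are pairwise independent. By (6), $\log\det M$ has standard deviation at least $c\delta-C\delta^{3/2}$. This is at least $c\delta/2$ when $C_0$ is large. ∎

## C. Proof of Lemma 2

We drop the index $d$. Write $W^m$ for the $L^2$ Sobolev space, and call $\mathbf f=(f,\dots,f^{(m-1)})$ the jet of $f$. Since $(\partial+\omega)^m\mathcal G$ is a multiple of white noise, the reproducing kernel space of $k$ on $[0,1]$ is $W^m[0,1]$, with the equivalent inner product
$$\langle f,g\rangle_k=c_\omega\int_0^1(\partial+\omega)^mf\,(\partial+\omega)^mg+\mathbf f(0)^T\Gamma_\omega^{-1}\mathbf g(0).$$
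Here $\Gamma_\omega$ is the covariance of the jet of $\mathcal G$. Both $c_\omega$ and the entries of $\Gamma_\omega^{-1}$ are constant multiples of powers of $\omega$.

Put $h=\ell/n$ and rescale $t=hs$. Then $s\in[0,L]$ with $L=1/h$, and the grid is $s_i=(i-\frac12)\delta$. Since $w\asymp nh^{2m}$, the number $\kappa=nh^{2m}/w$ is of order one. For $F(s)=f(hs)$ define the symmetric form
$$\mathfrak a(F,F)=h^{2m-1}\langle f,f\rangle_k+\kappa\delta\sum_iF(s_i)^2 .$$
Its first term is $c_\omega\int_0^L|(\partial+\omega h)^mF|^2$ plus a nonnegative boundary form with coefficients $O(h)$. Let $\mathfrak a_\infty$ be the same form on $\mathbb R$, with the infinite grid and no boundary term. Let $G$ and $G_\infty$ be the reproducing kernels of these forms. The zero-mean posterior covariance is $h^{2m-1}G$.

*Coercivity.* The grid is a union of $\ell$ progressions of step one. Each has at least $m$ points in an interval $I$ of length between $m$ and $2m$. Use Taylor's formula and Lagrange interpolation on each progression, and average over the progressions. This gives
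$$\|F\|_{W^m(I)}^2\le C\Big(\int_I|F^{(m)}|^2+\delta\sum_{s_i\in I}F(s_i)^2\Big).\tag{14}$$
Applying (14) to $e^{\omega hs}F$ shows that both forms are uniformly coercive on $W^m$. They are uniformly bounded by Sobolev embedding. In particular $G(s,s)\ge c$, so $s^{(d)}\ge ch^{2m-1}\asymp w_*\delta$.

*Decay.* Suppose $\mathfrak a(F,\cdot)$ is a functional of the jet at $s'$, with bounded coefficients. We use the Combes–Thomas argument. For $F_\theta=e^{\theta(s-s')}F$, testing against $e^{2\theta(s-s')}F$ gives
$$(c-C|\theta|)\|F_\theta\|_{W^m}^2\le C\|F_\theta\|_{W^m}.$$
So the $W^m$ norm of $F$ on a unit interval at $s$ is $O(e^{-c|s-s'|})$. The same holds for $\mathfrak a_\infty$, by truncating the weights.

Extend a test function on $[0,L]$ to $\mathbb R$ by cutting off its boundary Taylor polynomials, and subtract the equations for $G$ and $G_\infty$. This shows that $\mathfrak a(G(\cdot,s')-G_\infty(\cdot,s'),\cdot)$ is a functional of the jets at $0$ and $L$. Its coefficients there are $O(e^{-cs'})$ and $O(e^{-c(L-s')})$, respectively. With $\bar s=\min(s,L-s)$ we obtain
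$$|G(s,s')|+|G_\infty(s,s')|\le Ce^{-c|s-s'|},\qquad|(G-G_\infty)(s,s')|\le Ce^{-c(\bar s+\bar s')}.\tag{15}$$

*The intercept.* Let $r(s)=1-\kappa\delta\sum_iG(s,s_i)$. Its vector of grid values is $\boldsymbol r=w(\mathsf K+w)^{-1}\mathbf 1$. We have
$$\mathfrak a(r,F)=h^{2m-1}\langle1,f\rangle_k=c_\omega(\omega h)^{2m}\int_0^LF+(\text{boundary jets with coefficients }O(h^m)).$$
The solution on the line, $r_\infty=c_\omega(\omega h)^{2m}\int G_\infty(\cdot,s')\,ds'$, is $\delta$-periodic and has local norms $O(h^{2m})$. The same comparison gives
$$|r(s)-r_\infty(s)|\le Ch^me^{-c\bar s}.\tag{16}$$
Put $\tilde r_i=r(s_i)-r_\infty(s_i)$, so that $\Pi\tilde{\boldsymbol r}=\Pi\boldsymbol r$. By Cauchy–Schwarz, $\mathbf 1^T\boldsymbol r\ge wn^2/(n^2+nw)\ge cnh^{2m}$.

*Conclusion.* Formula (1) and the usual formula for kriging weights give
$$I-w(K+w)^{-1}=\Pi\Big[\kappa\delta G(s_i,s_j)+\frac{\tilde r_i\tilde r_j}{\mathbf 1^T\boldsymbol r}\Big]_{i,j}\Pi,\qquad u=\Pi\Big[\kappa\delta G(x/h,s_i)+\frac{r(x/h)\,\tilde r_i}{\mathbf 1^T\boldsymbol r}\Big]_i .$$
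By (15) and (16), $u$ is local with $p=\lfloor nx\rfloor$.

For the bracketed matrix take $\zeta(a)=\kappa\delta G_\infty(s_{1+a},s_1)$, and let $E$ be the remainder, indexed by residues in $(-n/2,n/2]$. The wrap-around terms obey the bound required of $E$, because $n-|i-j|\ge\min(i,n-i)+\min(j,n-j)$. So this matrix is local. Multiplying it by $v/w\asymp1$ and centring gives $T$, since $\operatorname{Tr}T=0$.

Finally, moving $\omega$ in a small complex disc changes both forms by a small amount in norm. Hence (15) and (16) persist there, and Cauchy's estimate gives the same bounds for the $\omega$-derivatives. Since $|\partial_\omega\hat k|\le C\hat k$, we also have $|\partial_\omega\mathbf 1^T\boldsymbol r|\le C\,\mathbf 1^T\boldsymbol r$. This proves the claim for $\dot T$. ∎

## D. Proof of Lemma 3

Put $K'=\operatorname{diag}(K_d-\eta)$ and $\sigma_1^2=\sigma^2+D\eta\asymp w_*$, so that $M=S^TK'S+\sigma_1^2$. The matrix $\Sigma=(K'^{-1}+\sigma_1^{-2}SS^T)^{-1}$ satisfies
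$$\Sigma=K'-K'SM^{-1}S^TK',\qquad K'SM^{-1}=\sigma_1^{-2}\Sigma S .$$
As $\|\tilde K-K'\|\le Cw_*$, expanding (10) gives $\|H^{-1}\|\le C(1+\|\Sigma\|/w_*)$. The bound $\|\Sigma\|\le n$ proves the first claim. For the second, it suffices to prove with the stated probability that
$$\|f\|^2\le C\Big(\Big\|\sum_df_d\Big\|^2+w_*\sum_df_d^TK_d^{-1}f_d\Big)\quad\text{for all }f\in V^D.\tag{17}$$

Let $b=b_0\ell$, with $b_0$ a large constant integer. Split the ranks into $n_b=\lfloor n/b\rfloor$ consecutive blocks with sizes in $[b,2b]$. Let $Q_d$ be averaging over the blocks of coordinate $d$, acting on $V$. We claim that $\|Q_dQ_e\|\le1/(2D)$ for all $d\ne e$, with probability $1-O(n^{-A})$.

Let $\Xi_{IJ}$ be the number of points in block $I$ of coordinate $d$ and block $J$ of coordinate $e$, minus its mean. Then $\|Q_dQ_e\|\le\|\Xi\|/b$, and $\Xi$ has absolute row and column sums at most $4b$.

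We use Lemma 3.3 of Bilu and Linial (2006). Let a symmetric matrix have zero diagonal and absolute row sums at most $d_0$. Suppose its bilinear form is at most $a_0\|x\|\|y\|$ in absolute value on disjointly supported $0/1$ vectors, where $a_0\le d_0$. Then its norm is $O(a_0(1+\log(d_0/a_0)))$.

Apply this to the symmetric dilation of $\Xi$. It then suffices to show, for a small constant $\epsilon$, that every $a\times a'$ submatrix of $\Xi$ has sum at most $t=\epsilon b\sqrt{aa'}$ in absolute value. Say $a\le a'$. The sum is at most $2ab$ in absolute value, so we may assume $a>\epsilon^2a'/4$. Then $t\ge\epsilon^2ba'/2$.

The underlying count is hypergeometric, with mean $\mu_0\le4zt/\epsilon$, where $z=a'/n_b$. Binomial tail bounds apply to it (Hoeffding 1963). There are two cases:

- If $z\le(\epsilon/4\mathrm e)^2$, the failure probability is at most $(\mathrm e\mu_0/t)^t\le z^{t/2}$.
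- Otherwise it is at most $2\exp(-\epsilon^2ba')$.

In both cases it is at most $2(z/\mathrm e)^{cba'}$, with $c$ depending only on $\epsilon$. There are at most $(\mathrm e/z)^{2a'}$ submatrices with larger side $a'$. The union bound therefore gives $2n_b(\mathrm en_b)^{2-cb}$. Since $n_b\ge cn^{1/(2m)}/b_0$, the claim follows for large $b_0$.

On this event $\|\sum_dQ_df_d\|^2\ge\frac12\sum_d\|Q_df_d\|^2$, so
$$\|f\|^2\le4\Big\|\sum_df_d\Big\|^2+(4D+1)\sum_d\|f_d-Q_df_d\|^2.\tag{18}$$
By (1), $f_d^TK_d^{-1}f_d$ is the least squared kernel norm of a function interpolating $f_d$ up to a constant. Hence $f_d$ has a rescaled interpolant $F$ with $\ell\int|F^{(m)}|^2\le Cw_*f_d^TK_d^{-1}f_d$. By (14), $\ell\int F^2\le C\|f_d\|^2+C\ell\int|F^{(m)}|^2$.

Use Cauchy–Schwarz on each block, and then the interpolation inequality for derivatives. For any $\epsilon'>0$ and large $L$,
$$\|f_d-Q_df_d\|^2\le4b_0^2\ell\int|F'|^2\le4b_0^2\ell\Big(\epsilon'\int F^2+C_{\epsilon'}\int|F^{(m)}|^2\Big).$$
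For small $\epsilon'$, substitution in (18) proves (17). ∎

## E. Proof of Proposition 1

Let $J=SS^T-I=-H_0^{-1}$ and $\mathcal B=\operatorname{diag}(T_d)J$. Then $H=(I+\mathcal B)H_0$. When $\mathcal B$ has spectral radius below one,
$$\log\frac{\det H}{\det H_0}=-\sum_{k\ge2}\frac{\operatorname{Tr}(-\mathcal B)^k}k,\qquad H^{-1}=-\sum_{k\ge0}J(-\mathcal B)^k.\tag{19}$$
Call the index $d$ a *colour*. A sequence of colours is *alternating* if neighbours differ. The $(d,e)$ block of $J\mathcal B^k$ is the sum of $T_{d_1}\cdots T_{d_k}$ over alternating sequences $d,d_1,\dots,d_k,e$. Also $\frac12\operatorname{Tr}\mathcal B^2=\sum_{d<e}\operatorname{Tr}[T_dT_e]$.

### E.1. Moments

Call a matrix *flat* if its row and column sums vanish, its absolute row and column sums are $O(1)$, and its entries are $O(\delta)$. Call it *balanced* if, in addition, its diagonal has $\ell^1$ norm $O(1)$. A *flat vector* has sum zero, $\ell^1$ norm $O(1)$ and entries $O(\delta)$. Centred local matrices are balanced, and local vectors are flat. An object *of colour $d$* is a deterministic one permuted by $P_d$.

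**Lemma 4.** *The following hold, with constants depending on $k$.*

*(a) For $k\ge2$ flat matrices with cyclically alternating colours, $|\mathbb E\operatorname{Tr}[A_1\cdots A_k]|\le CN\delta^{1+k/2}$.*

*(b) If these matrices are balanced, then $\|\operatorname{Tr}[A_1\cdots A_k]\|_{L^2}\le C\delta^{k/2}$.*

*(c) For $k\ge0$ balanced matrices and flat vectors $z,z'$ such that the colours of $z,A_1,\dots,A_k,z'$ alternate, $\|z^TA_1\cdots A_kz'\|_{L^2}\le C\delta^{1+k/2}N^{-1/2}$.*

*Proof.* Consider a graph $\Gamma$ with matrices on its edges and vectors on its half-edges. Let $\hom(\Gamma)$ be the sum, over all maps from its vertices to $\mathbb Z/N$, of the product of the corresponding entries. Let $\operatorname{inj}(\Gamma)$ be the sum over injective maps. Grouping maps by the partition $\pi$ they induce gives
$$\mathbb E\hom(\Gamma)=\sum_\pi(N)_{n_0}\prod_d\frac{\operatorname{inj}(\Gamma^\pi_d)}{(N)_{n_d}}.\tag{20}$$
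Here $(N)_i$ is a falling factorial and the quotient $\Gamma^\pi$ has $n_0\le N$ vertices. Its colour-$d$ part $\Gamma_d^\pi$ has $n_d$ vertices and carries the unpermuted entries. By Möbius inversion, $\operatorname{inj}(\Gamma_d^\pi)$ is a fixed integer combination of the numbers $\hom(\Gamma'_d)$, over further quotients $\Gamma_d'$.

The trace in (a) and the squares in (b) and (c) correspond to a cycle, two cycles and two paths. Let $\Gamma$ have $e_1$ edges and $e_2$ half-edges. Every vertex meets two colours, so $U=\sum_dn_d\ge2n_0$. Let $\Gamma'$ be the disjoint union of the $\Gamma_d'$, with $U'\le U$ vertices. A vertex of degree one makes $\hom(\Gamma')$ vanish, so we may assume $2U'\le2e_1+e_2$.

Call a component of $\Gamma'$ *pinned* if it contains a half-edge or, in cases (b) and (c), a loop. Let $f$ count the other components. In each component, sum along a spanning tree, use the $\ell^1$ bound for one pin if there is one, and bound the remaining entries by $C\delta$. This gives $|\hom(\Gamma')|\le CN^f\delta^{e_1+e_2-U'+f}$.

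Put $\chi=n_0-U+f$, and suppose $\chi\le\chi_0$. Since $1/N\le\delta$ and $U-n_0\ge U'/2$, the contribution to (20) is at most
$$CN^\chi\delta^{e_1+e_2-U'+f}\le CN^{\chi_0}\delta^{\chi_0+e_1+e_2-U'/2}\le CN^{\chi_0}\delta^{\chi_0+e_1/2+3e_2/4}.$$
It remains to choose $\chi_0$.

- In (a), the incidence graph between the vertices of $\Gamma^\pi$ and its one-coloured components is connected. It has $U$ edges and at least $n_0+f$ vertices, so we may take $\chi_0=1$.
- In (b), an unpinned component has at least two vertices. So $f\le U/2$, and we may take $\chi_0=0$.
- In (c), some component is pinned. So $f\le(U-1)/2$, and integrality allows $\chi_0=-1$.

Substituting $(e_1,e_2)=(k,0)$, $(2k,0)$ and $(2k,4)$ finishes the proof. ∎

### E.2. The Limit $N\to\infty$

Let the free group on $g_1,\dots,g_D$ act on its $\ell^2$ space by left translation, and let $\tau$ be the canonical trace. Put $\hat T_d=\sum_{a\ne0}\zeta_d(a)g_d^a$, and define $\hat Z$, $\hat H$ and $\hat{\mathcal B}$ correspondingly. We claim that for every noncommutative polynomial $\mathsf p$,
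$$\|\operatorname{Tr}\mathsf p(T,Z)-N\tau\,\mathsf p(\hat T,\hat Z)\|_{L^2}\le C_{\mathsf p}.\tag{21}$$

In the norm $\sum_i\max_j|A_{ij}|$, a centred local matrix is within $O(1)$ of the circulant matrix of $\zeta\mathbf 1_{a\neq0}$. Multiplication by matrices with bounded absolute row and column sums is bounded in this norm. Hence $A-\tau(\hat A)\Pi$ is balanced for every fixed one-coloured product $A$. Now centre each cyclic run of one colour in a monomial. The fully centred term has trace $O(1)$ in $L^2$, by Lemma 4(b) when there are at least two runs, and its counterpart has $\tau=0$. The other terms have fewer runs, so (21) follows by induction.

Let $\Theta_N$ be either a statistic in (i) or (ii) divided by $N$, with $j=2$, or the statistic in (iii), with $j=1$. In the first case define $\hat\Theta$ by the same expression, with hats and with $\tau$ in place of $\operatorname{Tr}/N$. In the second case put
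$$\hat\Theta=\sum_d\langle\hat u_d,\phi'(\hat H-\hat E_d)\hat u_d\rangle .$$
Here $\hat E_d$ and $\hat u_d$ are $E_d$ and $\alpha_d+\beta_d(\cdot-p_d)$, placed on the line $\{g_d^a\}$ in block $d$.

**Lemma 5.** *(a) Suppose the local data have finite support and $\phi,\phi'$ are replaced by polynomials. Then $\mathbb E(\Theta_N-\hat\Theta)^2=O(N^{-j})$ as $N\to\infty$, with a constant depending on these choices.*

*(b) For the original data and functions, $\hat\Theta=0$.*

*Proof.* (a) For traces this is (21). For the quadratic form, replacing $\Pi$ by $I$ and $t_R$ by $\zeta(0)$ costs $O(1/N)$. Each $P_d$ defines a random $N$-cycle, and a fixed segment of that cycle supports $E_d$ and the $d$-th vector. The form depends only on balls of fixed radius around these $D$ segments. When the balls are exposed one step at a time, each step meets a previously seen point with probability $O(1/N)$. If no step does, the balls are disjoint and agree with those in the free group, and the form equals $\hat\Theta$.

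(b) We follow Haagerup (1979). Let $O_d$ project onto the reduced words that start with a nonzero power of $g_d$. Then $\hat T_d=T_d^++T_d^0+T_d^-$, where
$$T_d^+=O_d\hat T_dO_d^\perp,\qquad T_d^0=O_d\hat T_dO_d,\qquad T_d^-=(T_d^+)^*,\qquad\|T_d^+\|^2=\gamma_d .$$
Split $\hat{\mathcal B}$ accordingly. Since $O_dO_e=0$ for $d\ne e$, the only nonzero terms of $\hat{\mathcal B}^k$ have the form $(\mathcal B^+)^a(\mathcal B^-)^b$ or $(\mathcal B^+)^a\mathcal B^0(\mathcal B^-)^b$.

Products of the $T_d^+$ along different alternating sequences of length $a$ have orthogonal ranges. Hence $\|(\mathcal B^\pm)^a\|^2\le C\sum\gamma_{d_1}\cdots\gamma_{d_a}$, summed over such sequences. For $z_d=\gamma_d/(1+\gamma_d)\asymp\gamma_d$, condition (13) gives $\gamma_d\sum_{e\ne d}z_e\le(1-c)z_d$. So this sum is at most $C(1-c)^a$, and $\|\hat{\mathcal B}^k\|\le Ce^{-ck}$.

It follows that $H_0-t\operatorname{diag}(\hat T_d)$ has a uniformly bounded inverse for $0\le t\le1$, given by its Neumann series. For small $\epsilon_0$, we thus have $\phi=\log|\cdot|$ on its spectrum. Nonempty alternating products have $\tau=0$. This proves $\hat\Theta=0$ in (ii), and in (i) after differentiating in $t$.

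For (iii), let $\Lambda_d$ project onto the line $\{g_d^a\}$ in block $d$. Each word in $(\hat H^{-1})_{dd}$ is nonempty, and starts and ends with a colour other than $d$. Hence $\Lambda_d\hat H^{-1}\Lambda_d=0$, and therefore
$$(\hat H-\hat E_d)^{-1}=\hat H^{-1}+\hat H^{-1}\hat E_d\hat H^{-1}.$$
This inverse is uniformly bounded, and its compression by $\Lambda_d$ vanishes. So $\hat\Theta=0$ for small $\epsilon_0$. ∎

### E.3. Sizes $N\le2\ell^6$

If $\ell$ is bounded then so is $N$, and there is nothing to prove. Suppose $\ell$ is large. For $d\ne e$, Lemma 4(a) gives
$$\mathbb E\|T_dT_e\|^{2k}\le\mathbb E\operatorname{Tr}(T_d^2T_e^2)^k\le C_kN\delta^k .$$
Taking $k$ large shows that $\|\mathcal B^2\|\le C\delta^{1/4}$ outside an event of probability $O(\delta^{20})$.

When this bound holds, $\|H^{-1}\|\le C<1/\epsilon_0$. Truncating (19) at a fixed order then leaves an error $O(N\delta^{20})$. On the exceptional event, the statistics and the truncated sums are $O(N)$. The mean square truncation error is therefore $O(\delta^8)$, which is $O(\delta^2/N)$.

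The finitely many retained terms satisfy the asserted bounds. This follows from Lemma 4(b) for (i) and the first part of (ii), from (21) for the second part of (ii), and from Lemma 4(c) for (iii).

### E.4. Larger Sizes

We show that there is a number $r_*$, independent of $N$, such that
$$N^j\,\mathbb E\Theta_N^2=r_*+O(\ell^3/N)\qquad\text{for all }N\ge2\ell.\tag{22}$$
For $N>2\ell^6$, the left side is then within $O(\delta^3)$ of its value at $2\ell^6$. Together with E.3, this proves the proposition.

*Approximation.* For $q\ge1$, truncate all local data to indices of absolute value at most $q\ell$. Since smooth functions are locally Lipschitz in operator norm, this changes $\Theta_N$ and $\hat\Theta$ by $O(e^{-cq})$. Next, by Jackson's theorem, replace $\phi$ and $\phi'$ by polynomials of degree $q$, with error $O(q^{-14})$ on an interval containing all the spectra. Call the results $\Theta_{q,N}$ and $\hat\Theta_q$. Put
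$$\psi_q(N)=\mathbb E(\Theta_{q,N}-\hat\Theta_q)^2,\qquad\psi_0=0,\qquad\Delta_q=\psi_q-\psi_{q-1}.$$
By these bounds and Lemma 5,
$$\sum_q\Delta_q(N)=\mathbb E\Theta_N^2,\qquad|\Delta_q(N)|\le Cq^{-14},\qquad\Delta_q(N)=O(N^{-j})\text{ as }N\to\infty.\tag{23}$$
Only the last constant depends on $q$ and the data.

*Rationality.* Expand $\Pi=I-\mathbf 1\mathbf 1^T/N$. Then $\Delta_q$ is a fixed linear combination of terms $\mathbb E\hom(\Gamma)$ multiplied by powers of $1/N$ and of the numbers $t_R$. The graphs carry uncentred, truncated data. Their sizes and the total powers are at most some $k=O(q)$.

Let $N\ge N_q=C_1q^2\ell$, where $C_1$ is a large even integer. In a connected one-coloured graph, a nonzero term places all vertices in an arc of length $O(kq\ell)$. So its $\hom$ is an affine function of $N$. The position $p_N$ does not affect this. If $p\le N_q/2$, then $p_N=p$. Otherwise no component reaches both $p_N$ and the supports of $E$ and $\alpha$.

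In particular, each $N(N-1)t_R$ is a polynomial in $N$. By (20), for $N\ge N_q$,
$$\Delta_q(N)=\frac{\mathsf P(1/N)}{\mathsf Q(1/N)},\qquad\mathsf Q(x)=(1-x)^k\prod_{i<k}(1-ix)^D .$$
Here $\mathsf P$ is a Laurent polynomial of degree $O(q)$. It is a polynomial because $\Delta_q$ is bounded.

*Interpolation.* This step is the polynomial method of Chen et al. (2024). On $[0,1/N_q]$, Markov's inequality gives $\|\mathsf P'\|_\infty\le2(\deg\mathsf P)^2N_q\|\mathsf P\|_\infty$. The points $1/N$ in this interval have gaps at most $N_q^{-2}$. For large $C_1$, (23) therefore gives $\|\mathsf P\|_\infty\le Cq^{-14}$.

Markov's inequality then gives $\|\mathsf P^{(i)}\|_\infty\le Cq^{-14}(q^4\ell)^i$ for $i\le3$. The same bounds hold for $\mathsf P/\mathsf Q$, because $(1/\mathsf Q)^{(i)}=O(q^{2i})$ on this interval.

By (23), $\mathsf P/\mathsf Q$ vanishes to order at least $j$ at zero. Its $j$-th Taylor coefficient $r_q$ satisfies $|r_q|\le Cq^{-14}(q^4\ell)^j$, and for $N\ge N_q$,
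$$|N^j\Delta_q(N)-r_q|\le Cq^{-14}(q^4\ell)^{j+1}/N\le Cq^{-2}\ell^3/N .$$
For $N<N_q$, the same inequality follows from (23) and the bound on $r_q$. Summing over $q$ proves (22). ∎

## F. Proof of Corollary 1

Put $\epsilon=1-e^{-2\omega/n}$. Then $\det\mathsf K_d=\epsilon^{n-1}$. In sorted order, $\epsilon\mathsf K_d^{-1}$ is tridiagonal and within $O(1/n)$ of the path Laplacian in norm. By (1), $\epsilon K_d^{-1}$ differs from it by a bounded rank-one matrix. So for Lipschitz $f$,
$$\operatorname{Tr}f(\epsilon K_d^{-1})=\frac n\pi\int_0^\pi f(2-2\cos\theta)\,d\theta+O(1).$$

By uniqueness, all $w_d$ equal a common value $z\epsilon$ with $z\asymp1$, and $v=Dz\epsilon/(D-1)$. The equation $\operatorname{Tr}T_d=0$ becomes $(1+4z)^{-1/2}=1/D+O(1/n)$. Hence $z=(D^2-1)/4+O(1/n)$, and
$$\operatorname{Tr}\log(I+w_dK_d^{-1})=2n\log\frac{D+1}2+O(1),\qquad\frac v\epsilon=\frac{D(D+1)}4+O(1/n).$$
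Also $1/D\le\mathbf 1^T\mathsf C^{-1}\mathbf 1\le\mathbf 1^T\mathsf K_d^{-1}\mathbf 1\le C$. Substituting in (1) and (3) gives the determinant formula.

For the variance we use Appendix C with $\ell=1$. The intercept contributes $w\,r(s)^2/\mathbf 1^T\boldsymbol r=O(n^{-2})$ to $s^{(d)}$. By (15), the boundary contributes $O(n^{-2})$ to its integral. The form $2\omega\,\mathfrak a_\infty$ converges in norm to $\int|F'|^2+z^{-1}\sum_iF(s_i)^2$, with $z=(D^2-1)/4$.

For this limiting form, grid values have variance $z/D$, and neighbouring values have correlation $(D-1)/(D+1)$. They are joined by Brownian bridges. The variance at fraction $t$ of a cell is therefore
$$t(1-t)+\frac zD\Big(1-\frac{4t(1-t)}{D+1}\Big)=\frac{t(1-t)+z}D .$$
Thus $\int\hat s_n\sim\epsilon(\frac16+z)\sim(3D^2-1)\omega/(6n)$. By (5) and Minkowski's inequality, the same limit holds for $s_n$ in $L^2$.

On the axis design, add the linear interpolants along the axes and subtract $D-1$ times the value at the origin. This predictor is unbiased. Its error is a sum of $D$ independent interpolation errors, each with integrated variance $(1+o(1))\,\omega D/(3n)$. The posterior variance is at most the mean square error of this predictor. ∎
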